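# Cycles and a square-root convergence threshold for the modified feasible semi-smooth asymptotically Newton method

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Chen, and Pan modified the line search of the feasible semi-smooth asymptotically Newton method and stated that the resulting algorithm is globally convergent. This paper examines how much of that statement can hold. For every locally Lipschitz NCP function with a continuously differentiable square, and every choice of the parameters, we construct a strongly monotone problem in three variables on which the algorithm has an absorbing cycle of two nonstationary points. If the dimension may grow, the condition number can be arbitrarily close to one. For the Fischer–Burmeister function we find the exact order, as $\mu\to\infty$, of the distance between $F'$ and $\mu I$ that the algorithm tolerates. It converges globally and superlinearly if $\|F'(x)-\mu I\|\le\sqrt\mu-2$ on the nonnegative orthant. For large $\mu$ it can cycle under the bound $K\sqrt\mu$, where $K$ depends only on one parameter and equals $1.71$ for the published parameter values. With the same NCP function, the algorithm also cycles from the origin on an open set of linear complementarity problems of order five, including symmetric positive definite ones.

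**MSC:** 90C33

**Keywords:** complementarity problems; asymptotically Newton method; global convergence; cycling; NCP function

## 1 Introduction

Given a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$
Let $\phi:\mathbb R^2\to\mathbb R$ be an NCP function, so that $\phi(a,b)=0$ exactly when $a\ge0$, $b\ge0$ and $ab=0$. Put $\Phi_i(x)=\phi(x_i,F_i(x))$. Feasible methods treat (1) through the problem
$$\min\ \Psi(x):=\tfrac12\|\Phi(x)\|^2\quad\text{s.t. } x\in\mathbb R^n_+. \tag{2}$$
We call $\phi$ *admissible* if it is locally Lipschitz and $\psi:=\phi^2/2$ is continuously differentiable. The standard example is the Fischer–Burmeister function [1],
$$\phi_{FB}(a,b)=a+b-\sqrt{a^2+b^2}.$$

It is well known that a projected Newton direction need not be a descent direction [2]. Sun, Womersley, and Qi [3] therefore search along an optimal convex combination $\bar d(\lambda)$ of the projected Newton direction $\bar d_N(\lambda)$ and the projected gradient direction $\bar d_G(\lambda)$. Their test is
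$$\Psi(x+\bar d(\lambda))\le\Psi(x)+\sigma\nabla\Psi(x)^T\bar d_G(\lambda),$$
and they prove that accumulation points are stationary for (2). Ma, Chen, and Pan [4] use instead
$$\Psi(x+\bar d(\lambda))\le\Psi(x)+\sigma\nabla\Psi(x)^T\bar d_N(\lambda). \tag{3}$$
Assuming that $\Phi$ is semi-smooth and $\Psi$ is continuously differentiable, they state that every accumulation point is a solution [4, Theorem 1]. Their proof applies a descent estimate for $\bar d_N$, valid near a regular solution, at points that need not be near a solution.

One may hope to repair the theorem by asking only for stationarity, by assuming strong monotonicity or good conditioning, or by choosing $\phi$ and the parameters suitably. We show that these measures do not suffice, even together, and we identify a condition that does. For arbitrary values of the parameters, our results are as follows.

* Let $\phi=\phi_{FB}$. Let $\delta^*(\mu)$ be the supremum of those $\delta$ for which the bound $\sup_{x\ge0}\|F'(x)-\mu I\|\le\delta$ guarantees convergence to a solution, in every dimension and from every $x_0\ge0$. Then
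$$\sqrt\mu-2\ \le\ \delta^*(\mu)\ \le\ (K_\eta+o(1))\sqrt\mu,\qquad K_\eta:=\frac{4}{(15\eta(4-\eta))^{1/4}}. \tag{4}$$
The first inequality holds for $\mu\ge4$ and the second as $\mu\to\infty$ (Theorems 1 and 2). Here $\eta\in(0,1)$ scales the gradient step. The experiments in [4] use $\eta=0.6$, for which $K_\eta<1.71$.
* For every admissible $\phi$, the method cycles between two nonstationary points on some strongly monotone problem with $n=3$. With a suitable $n$, the condition number can be arbitrarily close to one (Theorem 3).
* For $\phi_{FB}$, the method cycles from $x_0=0$ on an open set of linear problems of order five, including symmetric positive definite ones (Theorem 4).

Each cycle captures a relatively open set of starting points. The examples satisfy the assumptions of [4] whenever $\phi$ is semi-smooth, as $\phi_{FB}$ is.

The closest earlier examples that we know concern the Newton-min, or primal-dual active set, method. It can cycle for $P$-matrices [5] and for positive definite matrices [6]. Those examples involve one NCP function and no line search. The gradient step of [3, 4] is of Polyak's type [7], and Orabona and D'Orazio [8] showed that Polyak's method can cycle when the optimal value is underestimated. This effect drives one coordinate in our nonlinear examples. Here, however, the optimal value is exact, and the cycle must also survive the Newton direction, the optimal combination and the line search. We use the familiar technique of prescribing data on a cycle and then interpolating; see, for example, [9].

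Section 2 gives the algorithm and the tools. Section 3 proves (4) and treats general NCP functions. Section 4 contains the linear example, and Section 5 concludes.

## 2 The algorithm and preliminaries

Norms are Euclidean or spectral, and $e_i$ is the $i$th unit vector. We write $v_+=\Pi(v)$ for the projection onto $\mathbb R^n_+$ and $v_-=(-v)_+$. An admissible $\phi$ is continuously differentiable wherever it is nonzero, and $\phi_a,\phi_b$ denote its partial derivatives.

**Algorithm 1** (The modified method of [4])

**Step 1.** Fix $\rho,\eta\in(0,1)$, $\sigma\in(0,\frac12)$, $p_1>0$, $p_2>2$ and $x_0\in\mathbb R^n_+$. Put $k=0$.

**Step 2.** Write $x=x_k$ and stop if $\Psi(x)=0$. Otherwise take $V\in\partial_B\Phi(x)$ and put
$$g=\nabla\Psi(x)=V^T\Phi(x),\qquad \gamma=\min\{1,\eta\Psi(x)/\|g\|^2\},\qquad d_G=-\gamma g.$$

**Step 3.** If $\Phi(x)+Vd=0$ has a solution $d$ with $-g^Td\ge p_1\|d\|^{p_2}$, put $d_N=d$. Otherwise put $d_N=d_G$.

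**Step 4.** For $\lambda\in(0,1]$ let $\bar d_N(\lambda)=\Pi(x+\lambda d_N)-x$ and $\bar d_G(\lambda)=\Pi(x+\lambda d_G)-x$. Let $\bar d(\lambda)=t^*\bar d_G(\lambda)+(1-t^*)\bar d_N(\lambda)$, where $t^*$ minimizes
$$Q_\lambda(t)=\tfrac12\big\|\Phi(x)+V[t\bar d_G(\lambda)+(1-t)\bar d_N(\lambda)]\big\|^2$$
over $[0,1]$.

**Step 5.** Take the largest $\lambda\in\{1,\rho,\rho^2,\dots\}$ satisfying (3). Put $x_{k+1}=x+\bar d(\lambda)$, increase $k$, and return to Step 2.

The parameters are arbitrary but fixed throughout. We take the stopping tolerance to be zero. A cycle persists under any tolerance smaller than the values of $\Psi$ on it.

An *absorbing two-cycle* is a pair of distinct points of $\mathbb R^n_+$ with three properties. Neither point is stationary for (2). The algorithm maps each to the other. Every run started in some relative neighborhood of the pair in $\mathbb R^n_+$ reaches the pair in finitely many steps.

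We first describe when an iteration is a pure gradient step or a pure Newton step. Suppose that $\Phi$ is continuously differentiable near $x\ge0$, that $\Phi(x)\ne0$, and that $V=\Phi'(x)$ is nonsingular. Put
$$d=-V^{-1}\Phi(x),\qquad w=(x+d)_-,\qquad r=\Phi(x)+V\bar d_G(1),$$
and suppose that
$$\eta\Psi(x)<\|g\|^2,\qquad 2\Psi(x)>p_1\|d\|^{p_2}. \tag{5}$$
We call $x$ a *gradient point* if, in addition,
$$r^TVw>\|r\|^2,\qquad \Psi(\Pi(x+d_G))<\Psi(x)+\sigma g^T(d+w). \tag{6}$$
We call it a *Newton point* if instead
$$r^TVw>\|Vw\|^2,\qquad \Psi(\Pi(x+d))<\Psi(x)+\sigma g^T(d+w). \tag{7}$$

**Lemma 1** *The successor of a gradient point is $\Pi(x+d_G)$, and the successor of a Newton point is $\Pi(x+d)$. Both kinds of points form relatively open subsets of $\mathbb R^n_+$.*

*Proof* Since $-g^Td=2\Psi(x)$, (5) gives $d_N=d$. Hence $\bar d_N(1)=d+w$ and $Q_1(t)=\frac12\|tr+(1-t)Vw\|^2$. The first inequality in (6) says $Q_1'(1)<0$, which forces $t^*=1$. The first inequality in (7) says $Q_1'(0)>0$, which forces $t^*=0$. In each case the second inequality shows that $\lambda=1$ is accepted. All the inequalities are strict and involve continuous quantities. $\square$

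**Lemma 2** *Let $\phi$ be admissible. Let $x^+\ne x^-$ be gradient points that are mapped to each other. Suppose that $\Phi_i(x^\pm)\ne0$ for all $i$ and that $\phi_b(x_1^\pm,F_1(x^\pm))\ne0$. Then, for every $\varepsilon>0$, there is a $C^1$ map $\tilde F$ with $\sup\|\tilde F'-F'\|\le\varepsilon$ for which $\{x^+,x^-\}$ is an absorbing two-cycle. If $\phi=\phi_{FB}$ and $F\in C^\infty$, then $\tilde F$ can be taken in $C^\infty$.*

*Proof* Let $\bar x$ be either point and let $\bar y=\bar x+d_G(\bar x)$. Define
$$\Theta(x)=\Psi(\bar x)\left(\frac{\|x-\bar y\|}{\|\bar x-\bar y\|}\right)^{\eta}.$$
By (5), $\Theta$ and $\Psi$ have the same value and gradient at $\bar x$. Moreover,
$$x-\frac{\eta\,\Theta(x)}{\|\nabla\Theta(x)\|^2}\nabla\Theta(x)=\bar y\qquad(x\ne\bar y). \tag{8}$$
The implicit function theorem gives a $C^1$ function $f$ near $\bar x$ with $f(\bar x)=F_1(\bar x)$ and
$$\psi(x_1,f(x))+\sum_{i\ge2}\psi(x_i,F_i(x))=\Theta(x).$$
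Differentiation shows that $\nabla f(\bar x)=\nabla F_1(\bar x)$.

Add $\chi((x-\bar x)/t)\,(f(x)-F_1(x))$ to $F_1$, where $\chi$ is a smooth cutoff equal to one near the origin. The gradient of this term tends to zero uniformly as $t\to0$. Make this change at both points.

The values and Jacobians of $F$ at $x^\pm$ are unchanged, so these points remain gradient points. They are not stationary, because the projected gradient step moves them. The new merit function equals $\Theta$ near $\bar x$. By Lemma 1 and (8), every feasible point near $\bar x$ is mapped to $\Pi(\bar y)$, which is the other point of the pair. If $\phi=\phi_{FB}$ and $F\in C^\infty$, then $f\in C^\infty$. $\square$

We now set up a construction that produces such pairs. Its first coordinate oscillates. Its second coordinate stays on the boundary, where the projection turns the Newton direction into an ascent direction. The other coordinates stay fixed and keep $\Psi$ away from zero.

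The data are an integer $N\ge1$, positive numbers $\mu,\alpha,\tau,\theta,L$, numbers $u^-<u^+$, and points
$$z_1^\pm=(\xi+u^\pm/\mu,\ u^\pm),\qquad z_2=(0,v),\qquad z_3=(y,y').$$
We require that these points have nonnegative first coordinates and that $\phi$ and $\phi_b$ are nonzero at each of them. We usually omit the superscript $\pm$. Let $(a_i,b_i)=\nabla\phi(z_i)$ and put
$$f=\big(\phi(z_1),\ \phi(z_2),\ \sqrt N\phi(z_3)\big)^T,\qquad \beta_i=f_ib_i,\qquad \Psi^\pm=\tfrac12\|f\|^2,$$
$$c_1=b_1+\frac{a_1}\mu,\qquad c_2=b_2+\frac{a_2}\mu,\qquad c_3=\alpha b_3+\frac{a_3}\mu,$$
$$\Delta=u^+-u^-,\qquad G=\frac{\eta\Psi^\pm}{\Delta(1+\tau^2)},\qquad \ell=L-\frac{2\Delta(1+\tau^2)}{\eta}.$$
Let $H=H^\pm$ be the $3\times3$ matrix whose third row is zero and whose other entries are
$$H_{21}=\mp\theta,\qquad H_{22}=0,\qquad H_{23}=\frac{c_3\,(f_2-c_2L/\tau-b_2\theta\ell)}{b_2f_3},$$
$$H_{11}=\frac{\pm G-c_1f_1\pm\theta\beta_2}{\beta_1},\qquad H_{12}=\frac{G\tau-c_2f_2}{\beta_1},\qquad H_{13}=-\frac{c_3f_3+\beta_2H_{23}}{\beta_1}.$$
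Finally, put $U=\operatorname{diag}(c)+\operatorname{diag}(b)H$ and
$$\hat d=(\pm\ell,\ -L/\tau,\ -f_3/c_3)^T,\qquad \hat r=\big(f_1\mp\Delta(c_1+b_1H_{11}),\ f_2+\Delta\theta b_2,\ f_3\big)^T.$$

**Lemma 3** *Let $\phi$ be admissible, and suppose that for both signs:*

(a) *$c_3\ne0$ and $U_{11}U_{22}\ne U_{12}U_{21}$;*

(b) *$\mu\xi+u^\pm\pm\ell\ge0$ and $y\ge\phi(z_3)/(\mu c_3)$;*

(c) *$\eta\Psi^\pm<\mu^2G^2$ and $2\Psi^\pm>p_1(\|\hat d\|/\mu)^{p_2}$;*

(d) *$(L/\tau)(\hat r_1b_1H_{12}+\hat r_2c_2)>\|\hat r\|^2$;*

(e) *$\Psi^\mp<\Psi^\pm+\sigma G\ell$.*

*Let $n=N+2$, $\Lambda=\operatorname{diag}(1,1,\alpha,\dots,\alpha)$ and $\kappa>\max_\pm\|H^\pm\operatorname{diag}(1,1,\alpha^{-1/2})\|$. Then Algorithm 1 has an absorbing two-cycle for some $C^1$ map $F$ with*
$$\sup_{x\in\mathbb R^n}\|\Lambda^{-1/2}F'(x)\Lambda^{-1/2}-\mu I\|\le\kappa\mu. \tag{9}$$
*For $\phi=\phi_{FB}$ one can take $F\in C^\infty$.*

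*Proof* Let $x^\pm=(\xi+u^\pm/\mu,0,y,\dots,y)^T$. A single vector $q$ satisfies $\mu\Lambda x^\pm+q=(u^\pm,v,y',\dots,y')^T$ for both signs. Let $Z$ be the $n\times3$ matrix with the orthonormal columns $e_1$, $e_2$ and $N^{-1/2}(e_3+\dots+e_n)$.

Choose a smooth function $\chi$ on $[0,\infty)$ with $\chi(t)=t$ near zero, $|\chi'|\le1$, and $\chi(t)=0$ for $t\ge\Delta/(3\mu)$. The map $\Gamma(s)=\chi(\|s\|)s/\|s\|$ is the identity near zero and satisfies $\|\Gamma'\|\le1$. Define
$$F(x)=\mu\Lambda x+q+\mu\sum_\pm ZH^\pm Z^T\Lambda^{-1/2}\,\Gamma\big(\Lambda^{1/2}(x-x^\pm)\big).$$
The two summands have disjoint supports, and the third row of $H^\pm$ is zero. Hence (9) holds strictly. Also $F(x^\pm)=\mu\Lambda x^\pm+q$ and $F'(x^\pm)=\mu(\Lambda+ZH^\pm Z^T)$.

At $x^\pm$ we therefore have $\Phi=Zf$ and $VZ=\mu ZU$. On the orthogonal complement of the range of $Z$, the matrix $V$ acts as $\mu c_3I$. Thus $V$ is nonsingular by (a).

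The first row of $H$ is defined so that
$$U^Tf=G(\pm1,\tau,0)^T.$$
The second and third equations of $U\hat d=-f$ hold by substitution. The first follows because $f_1\ne0$ and
$$f^T(U\hat d+f)=G(\ell-L)+2\Psi^\pm=0.$$
Hence $g=\mu G(\pm e_1+\tau e_2)$ and $d=Z\hat d/\mu$. Condition (c) gives (5), and so
$$d_G=-\frac\Delta\mu(\pm e_1+\tau e_2),\qquad \Pi(x^\pm+d_G)=x^\mp.$$
By (b), $w=\frac{L}{\tau\mu}e_2$. It follows that
$$r=Z\hat r,\qquad Vw=\frac L\tau Z(b_1H_{12},c_2,0)^T,\qquad g^T(d+w)=G\ell.$$
Thus (d) and (e) are the two inequalities in (6). Lemma 2, with a sufficiently small $\varepsilon$, completes the proof. $\square$

For the positive result we use the following standard facts about $\phi_{FB}$ [10]. The map $\Phi$ is semi-smooth. Every $V\in\partial_B\Phi(x)$ has the form
$$V=D_a+D_bF'(x),\qquad D_a=\operatorname{diag}(a_i),\quad D_b=\operatorname{diag}(b_i),\quad (a_i-1)^2+(b_i-1)^2\le1.$$
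Here $(a_i,b_i)=\nabla\phi_{FB}(x_i,F_i(x))$ unless $x_i=F_i(x)=0$. Homogeneity and the Cauchy–Schwarz inequality give, for $\mu>0$,
$$\Phi_i=a_ix_i+b_iF_i,\qquad a_i+\mu b_i\ge1+\mu-\sqrt{1+\mu^2}\ge1-\frac1{2\mu}. \tag{10}$$

**Proposition 1** *Let $\phi=\phi_{FB}$, $\mu\ge4$, $x\ge0$ and $\|F'(x)-\mu I\|\le\sqrt\mu-2$. Then every $V\in\partial_B\Phi(x)$ is nonsingular, with $\|V^{-1}\|\le2$. The direction $d=-V^{-1}\Phi(x)$ satisfies*
$$\nabla\Psi(x)^T\big(\Pi(x+\lambda d)-x\big)\le-\frac{2\lambda}{\sqrt\mu}\Psi(x)\qquad(0<\lambda\le1).$$

*Proof* Put $\delta=\sqrt\mu-2$, $E=F'(x)-\mu I$ and $D=D_a+\mu D_b$, with diagonal entries $D_i\ge7/8$. Then $V=D(I+D^{-1}D_bE)$ and $\|D^{-1}D_bE\|\le\delta/\mu\le1/8$. This proves the assertions about $V$ and gives
$$\|d\|\le(1-\delta/\mu)^{-1}\|D^{-1}\Phi\|. \tag{11}$$

Let $z=Ed$ and $w=(x+d)_-$. The Newton equation and (10) give
$$D_iw_i=\mu b_is_i,\qquad s_i:=(z_i+F_i-\mu x_i)_+/\mu.$$
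In particular, $w_i\le s_i$. We claim that
$$(\Phi_i)_+D_iw_i+\mu w_i^2\le(z_i^2+\Phi_i^2)/\mu. \tag{12}$$
We may assume $w_i>0$, so that $b_i>0$ and $s_i>0$.

Suppose first that $F_i\le\mu x_i/2$. Then $s_i+x_i/2\le z_i/\mu$. If $\Phi_i>0$, then $\Phi_i\le x_i$ and $b_i\le1$. The left side of (12) is therefore at most
$$\mu s_i(x_i+s_i)\le\mu(s_i+x_i/2)^2\le z_i^2/\mu.$$

Suppose next that $F_i>\mu x_i/2$. Since $b_i>0$, we have $x_i>0$. With $t=x_i/F_i<2/\mu$,
$$b_i\le t^2/2<2/\mu^2,\qquad \Phi_i\ge x_i(1-t/2)\ge3x_i/4,$$
$$b_i(F_i-\mu x_i)\le\frac{x_i}2\,t(1-\mu t)_+\le\frac{x_i}{8\mu}\le\frac{\Phi_i}{6\mu}.$$
Writing $R=(z_i^2+\Phi_i^2)^{1/2}$, we obtain
$$D_iw_i\le\frac1\mu\Big(\frac{|z_i|}2+\frac{\Phi_i}6\Big)\le\frac{5R}{9\mu},\qquad w_i\le\frac{2R}{3\mu}.$$
These two bounds imply (12).

Now write $\Pi(x+\lambda d)-x=\lambda d+w^\lambda$. Since $x\ge0$, we have $0\le w^\lambda\le\lambda w$. Hence
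$$\nabla\Psi(x)^T(\lambda d+w^\lambda)\le-\lambda\|\Phi\|^2+\lambda S,\qquad S:=\sum_i(\Phi_i)_+D_iw_i+\delta\|D_b\Phi\|\,\|w\|.$$
The last term of $S$ is at most $\mu\|w\|^2+\delta^2\|D_b\Phi\|^2/(4\mu)$. By (11) and (12),
$$S\le\frac{\|\Phi\|^2}\mu+\frac{\delta^2}{\mu(1-\delta/\mu)^2}\sum_i\Phi_i^2\Big(\frac1{D_i^2}+\frac{b_i^2}4\Big).$$

The convex function $b\mapsto(\mu b)^{-2}+b^2/4$ equals $1+1/(4\mu^2)$ at both ends of $[1/\mu,2]$. Using this when $b_i\ge1/\mu$, and (10) otherwise, we get
$$\frac1{D_i^2}+\frac{b_i^2}4\le\Big(1-\frac1{2\mu}\Big)^{-2}+\frac1{4\mu^2}\le\Big(1-\frac1\mu\Big)^{-2}.$$
Finally,
$$(1-\delta/\mu)(1-1/\mu)\ge1-\mu^{-1/2},\qquad \delta/\sqrt\mu\le(1-\mu^{-1/2})^2.$$
Since $\mu\ge4$, we conclude that
$$S\le\big[\mu^{-1}+(1-\mu^{-1/2})^2\big]\|\Phi\|^2\le(1-\mu^{-1/2})\|\Phi\|^2.\qquad\square$$

**Remark 1** The coefficient of $\sqrt\mu$ in the hypothesis of Proposition 1 is best possible. Take the affine map with
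$$F'=\mu I-K\sqrt\mu\,(e_1e_2^T+e_2e_3^T)$$
whose value at $x=(\mu^{-1/2},0,1)^T$ is $(-\frac12,-\frac1\mu,\mu)^T$. Then $\|F'-\mu I\|=K\sqrt\mu$. As $\mu\to\infty$, we have $\Phi\to(-1,0,1)^T$ and
$$d_3=-1,\qquad d_2=-\frac{K+o(1)}{\sqrt\mu},\qquad d_1=O(1/\mu),\qquad g_2=(2K+o(1))\sqrt\mu.$$
Hence $w=-d_2e_2$ and $g^T(d+w)\to2K^2-2$. The limit is positive for every $K>1$.

## 3 The convergence analysis and its limits

We begin with the lower bound in (4). Once Proposition 1 is available, the line search can be analyzed as in [3, 4].

**Theorem 1** *Let $\phi=\phi_{FB}$ and $\mu\ge4$. Suppose that $\|F'(x)-\mu I\|\le\sqrt\mu-2$ for all $x\ge0$. Then (1) has a unique solution $x^*$. From every $x_0\ge0$, Algorithm 1 is well defined and either stops at $x^*$ or converges to $x^*$ Q-superlinearly.*

*Proof* The map $x\mapsto\Pi(x-F(x)/\mu)$ is a contraction of $\mathbb R^n_+$ with constant at most $1/8$. Its fixed point is the unique solution $x^*$. For $x\ge0$ we have $|\min\{x_i,F_i/\mu\}|\le|\min\{x_i,F_i\}|\le2|\Phi_i|$, and hence
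$$\|x-x^*\|\le\tfrac87\|\min\{x,F(x)/\mu\}\|\le3\|\Phi(x)\|. \tag{13}$$

Fix $\varepsilon>0$. The set $\Omega=\{x\ge0:\varepsilon\le\Psi(x)\le\Psi(x_0)\}$ is compact by (13). By Proposition 1 it contains no stationary point of (2). Thus $g^T\bar d_G(1)$ is continuous and negative on $\Omega$. Moreover,
$$g^T\bar d_G(\lambda)=-\sum_ig_i\min\{\lambda\gamma g_i,x_i\}\le\lambda\,g^T\bar d_G(1).$$
Together with Proposition 1, this gives a constant $c>0$ such that, in either branch of Step 3,
$$g^T\bar d_N(\lambda)\le-c\lambda\qquad(x\in\Omega,\ 0<\lambda\le1).$$

The quantities $V$, $d_N$ and $d_G$ are bounded on $\Omega$. From $Q_\lambda(t^*)\le Q_\lambda(0)$ we obtain
$$g^T\bar d(\lambda)\le g^T\bar d_N(\lambda)+\tfrac12\|V\bar d_N(\lambda)\|^2.$$
Since $\nabla\Psi$ is uniformly continuous on compact sets,
$$\Psi(x+\bar d(\lambda))\le\Psi(x)+g^T\bar d_N(\lambda)+o(\lambda)$$
uniformly on $\Omega$. Hence there is $\lambda'\in(0,1]$ such that (3) holds for all $x\in\Omega$ and $\lambda\le\lambda'$. Each iteration from $\Omega$ is therefore well defined and reduces $\Psi$ by at least $\sigma c\rho\lambda'$. As $\varepsilon$ is arbitrary, an infinite run has $\Psi(x_k)\to0$. By (13), $x_k\to x^*$.

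Since $\|d\|\le2\|\Phi(x_k)\|$ and $p_2>2$, Step 3 eventually selects $d_N=d$. Put $\epsilon_k=\|x_k-x^*\|$. Semi-smoothness gives $x_k+d-x^*=o(\epsilon_k)$, so $w=(x_k+d)_-=o(\epsilon_k)$. The inequality $Q_1(t^*)\le Q_1(0)$ reads $\|V(\bar d(1)-d)\|\le\|Vw\|$. Hence
$$x_k+\bar d(1)-x^*=o(\epsilon_k).$$
By (13), the left side of (3) at $\lambda=1$ is $o(\Psi(x_k))$, while the right side is $(1-2\sigma+o(1))\Psi(x_k)$. The unit step is thus eventually accepted, and the convergence is Q-superlinear. $\square$

The next theorem shows that the order $\sqrt\mu$ cannot be improved. It completes the proof of (4).

**Theorem 2** *Let $\phi=\phi_{FB}$ and $K'>K_\eta$. For every sufficiently large $\mu$ there is a $C^\infty$ map $F:\mathbb R^3\to\mathbb R^3$ with $\sup_x\|F'(x)-\mu I\|\le K'\sqrt\mu$ for which Algorithm 1 has an absorbing two-cycle.*

*Proof* Replacing $F(x)$ by $tF(x/t)$, with $t>0$, preserves the bound on the Jacobian. Since $\phi_{FB}$ is positively homogeneous, a run for the new map with parameter $p_1$ is $t$ times a run for $F$ with parameter $p_1t^{p_2-2}$. It therefore suffices to treat one value of $p_1$. Put $y=\sqrt{4/\eta-1}$ and take $p_1=y^{-p_2}$.

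Fix $K\in(K_\eta,K')$. We apply Lemma 3 with
$$N=\alpha=1,\qquad \xi=\mu,\qquad u^\pm=\pm1,\qquad v=-1/\mu,\qquad z_3=(y,\mu y),$$
$$\tau=\frac K{\sqrt\mu},\qquad \theta=\frac K{4\sqrt\mu},\qquad L=\frac{\sqrt{15}}4K^2y.$$
The inequality $K>K_\eta$ is equivalent to $L>4/\eta$.

Let $\nu=\phi_{FB}(1,\mu)=1+O(1/\mu)$. We have exactly
$$f_2=-2/\mu,\qquad b_2=2,\qquad c_2=2+1/\mu,\qquad f_3=\nu y,\qquad c_3=\nu/\mu.$$
Up to errors $O(1/\mu)$, we also have
$$f_1=\pm1,\qquad b_1=c_1=G=1,\qquad \Psi^\pm=2/\eta,\qquad \ell=L-4/\eta.$$
Substitution gives
$$H^\pm=\frac K{\sqrt\mu}\begin{pmatrix}0&\pm1&0\\ \mp\frac14&0&-\frac{\sqrt{15}}4\\0&0&0\end{pmatrix}+O(1/\mu),\qquad \hat r=\begin{pmatrix}\mp1\\K/\sqrt\mu\\y\end{pmatrix}+O(1/\mu).$$
The nonzero rows of the constant matrix are orthonormal. Hence $\kappa=K'/\sqrt\mu$ is allowed in Lemma 3 for large $\mu$.

It remains to check (a)–(e) for large $\mu$. Condition (a) holds because $U_{11}U_{22}-U_{12}U_{21}\to2$. The first inequality in (b) is clear, and the second is an equality. Condition (c) holds because $\|\hat d\|/\mu\to y$ and $2\Psi^\pm\to4/\eta>1$. In (d),
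$$\hat r_1b_1H_{12}+\hat r_2c_2=K/\sqrt\mu+O(1/\mu).$$
Thus the left side of (d) tends to $L$, while the right side tends to $1+y^2=4/\eta<L$. Finally, (e) holds because $\Psi^+-\Psi^-\to0$ and $G\ell\to L-4/\eta>0$. $\square$

In particular, for $\phi_{FB}$ and $n=3$, no bound greater than one on the condition number guarantees convergence. Here the condition number is the ratio of the Lipschitz constant of $F$ to its modulus of strong monotonicity. We now show that changing the NCP function does not help.

**Theorem 3** *Let $\phi$ be any admissible NCP function.*

(i) *There is a Lipschitz, strongly monotone $C^1$ map $F:\mathbb R^3\to\mathbb R^3$ for which Algorithm 1 has an absorbing two-cycle.*

(ii) *For every $\varepsilon>0$ there are $n$, $\mu>0$ and a $C^1$ map $F:\mathbb R^n\to\mathbb R^n$ with $\sup_x\|F'(x)-\mu I\|\le\varepsilon\mu$ for which Algorithm 1 has an absorbing two-cycle.*

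*Proof* We construct a sequence of data for Lemma 3, indexed by $j\to\infty$.

*The first coordinate.* Let $h(u)=\psi(1,u)$. This function is $C^1$, is positive for $u\ne0$, and is $O(u^2)$ at zero. By the mean value theorem there are arbitrarily small $u_0>0$ with $h'(u_0)\ne0$. For such a number put $P=h(u_0)$, and consider
$$W(u,u')=\log(P+h(u))+\log(P+h(u'))-\eta\log(u-u'),\qquad -1\le u'<u\le1.$$
This function tends to $+\infty$ at the diagonal, so it attains its minimum. As $P\to0$,
$$W(\sqrt P,-\sqrt P)\le(2-\eta/2)\log P+O(1),$$
whereas $W\ge\log P-O(1)$ if $u=1$ or $u'=-1$. Since $2-\eta/2>1$, we can fix $u_0$ so small that a minimizer $(u^+,u^-)$ is interior. The optimality conditions are
$$h'(u^\pm)=\pm G_0^\pm,\qquad G_0^\pm:=\frac{\eta(P+h(u^\pm))}{\Delta}>0. \tag{14}$$
In particular, $\phi$ and $\phi_b$ are nonzero at $(1,u^\pm)$. Put $\xi=1$ and fix $L$ with
$$\sigma G_0^\pm(L-2\Delta/\eta)>|h(u^+)-h(u^-)|. \tag{15}$$
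These choices do not depend on $j$.

*The second coordinate.* The function $\log|\phi(0,v)|$ is $C^1$ for $v<0$ and tends to $-\infty$ as $v\uparrow0$. Its derivative is therefore unbounded near zero. Choose $v=v_j\uparrow0$ such that $b_2\ne0$ and $f_2/b_2\to0$. The numbers $b_2$ are bounded, since $\phi$ is locally Lipschitz. Put
$$\theta=|f_2/b_2|^{1/2},\qquad \tau=|\beta_2|=\theta^2b_2^2.$$
Then $f_2,\theta,\tau\to0$, and we may assume $\tau\le1$.

*The remaining coordinates.* For (i), take $N=1$, $z_3=(1,u_0)$ and $\alpha=\tau^4$.

For (ii), take $\alpha=1$ and choose $y>0$ so small that $|\phi(y,\cdot)|\le\tau^4$ on $[0,1]$. Since $\phi(y,0)=0$, the mean value theorem gives $y'\in(0,1)$ with $\phi_b(y,y')=\phi(y,1)\ne0$. Take $z_3=(y,y')$ and $N=\lceil2P/\phi(z_3)^2\rceil$.

In both cases,
$$f_3^2\to2P,\qquad 0\ne\alpha b_3=O(\tau^4),\qquad \alpha\ge\tau^4.$$

*The choice of $\mu$.* Fix $j$ and let $\mu\to\infty$. The data satisfy the standing requirements for large $\mu$. The quantities $f_i$, $c_i$ and $G$ have nonzero limits, and $\hat d$ has a finite limit. We can therefore choose $\mu=\mu_j\ge j$ so large that (b) and (c) hold and that $c_2/b_2$ and $c_3/(\alpha b_3)$ are within $1/j$ of one.

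*Verification.* Now let $j\to\infty$. Then $\Psi^\pm\to P+h(u^\pm)$ and $G\to G_0^\pm$. By (14), both $\beta_1$ and $c_1f_1$ tend to $\pm G_0^\pm$. Also $c_2f_2=O(\tau)$ and $c_3=O(\tau^4)$. The formulas for $H$ give
$$H_{11}\to0,\qquad H_{21}\to0,\qquad H_{12}=O(\tau),\qquad H_{23}=O(\tau^3),\qquad H_{13}=O(\tau^3).$$
Hence $\|H\operatorname{diag}(1,1,\alpha^{-1/2})\|\to0$.

Condition (a) holds for large $j$ because $U_{11}U_{22}-U_{12}U_{21}=b_1b_2(1+o(1))$. Condition (e) follows from (15). For (d), note that $\hat r$ is bounded, that $\hat r_1b_1H_{12}=O(\tau)$, and that
$$\hat r_2c_2=\frac{c_2}{b_2}\big(\beta_2+\Delta\theta b_2^2\big)=(1+o(1))\frac{\Delta\tau}\theta.$$
The left side of (d) thus tends to $+\infty$.

Lemma 3 therefore applies with any prescribed $\kappa>0$ once $j$ is large. For (i), take $\kappa=1/2$. Then (9) shows that $F'$ is bounded and that $s^TF'(x)s\ge\frac\mu2s^T\Lambda s$ for all $x$ and $s$. For (ii), take $\kappa=\varepsilon$. $\square$

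## 4 A linear example

The maps in Section 3 are nonlinear, and their Jacobians are not symmetric. Several test problems in [4] are linear, and the origin is one of the starting points used there. The method can also fail in this setting. In the following ill-conditioned example, a gradient step leaves the origin and a projected Newton step returns to it exactly.

**Example 1** For $R>0$ let
$$A=\begin{pmatrix}1&1&-2&0&2R^2\\1&1+R^{-3}&-2&0&2R^2\\-2&-2&6&-1&R-2R^2\\0&0&-1&1&-R^2\\2R^2&2R^2&R-2R^2&-R^2&5R^4+(R^2+R)^2+1\end{pmatrix},\qquad q=\begin{pmatrix}-2\\-1\\-3\\4\\1\end{pmatrix}.$$
The matrix $A$ is positive definite, because
$$y^TAy=(y_1+y_2-2y_3+2R^2y_5)^2+(y_3-y_4+R^2y_5)^2+(y_3+(R^2+R)y_5)^2+R^{-3}y_2^2+y_5^2.$$

**Theorem 4** *Let $\phi=\phi_{FB}$. Choose first $R$ and then $\mu$ sufficiently large. For every $(M,\tilde q)$ in a neighborhood of $(\mu A,q)$ in $\mathbb R^{5\times5}\times\mathbb R^5$, Algorithm 1 applied to $F(x)=Mx+\tilde q$ has an absorbing two-cycle containing the origin.*

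*Proof* We first take $F(x)=\mu Ax+q$.

*The limit $\mu\to\infty$.* Let $x=x(\mu)\ge0$ with $\mu x\to y$. Suppose that $u=q+Ay$ has no zero entry and that $J=\{i:u_i<0\}$ is nonempty. Let $P_J$ be the coordinate projection associated with $J$, and put
$$\hat\Phi=P_Ju,\qquad \hat V=P_JA,\qquad \hat g=A\hat\Phi,\qquad \hat\Psi(y)=\tfrac12\|(q+Ay)_-\|^2.$$
For $i\in J$ we have $(a_i,b_i)\to(1,2)$. For $i\notin J$ we have $a_i\to1$ and $\mu b_i\to0$. Hence
$$\Phi\to2\hat\Phi,\qquad V/\mu\to2\hat V,\qquad g/\mu\to4\hat g,\qquad \mu d_G\to-\eta\hat\Psi\hat g/\|\hat g\|^2.$$
By (10), the scaled Newton point $y^N=\mu(x+d)$ solves
$$a_iy^N_i+\mu b_i(q+Ay^N)_i=0\qquad(1\le i\le5). \tag{16}$$
After the rows in $J$ are divided by $2\mu$, this system converges to the nonsingular system
$$(q+A\hat y^N)_i=0\quad(i\in J),\qquad \hat y^N_i=0\quad(i\notin J).$$
Thus $V$ is nonsingular for large $\mu$, and $y^N\to\hat y^N$. Condition (5) holds for large $\mu$, because $\|g\|\to\infty$ and $d\to0$. Put
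$$\hat y^G=\big(y-\eta\hat\Psi\hat g/\|\hat g\|^2\big)_+,\qquad \hat w=(\hat y^N)_-,\qquad \hat r=P_J(q+A\hat y^G).$$
Each side of each inequality in (6) and (7) converges to four times the corresponding expression in the hatted quantities. It suffices to check these limiting inequalities. We do so as $R\to\infty$, writing $\zeta=7\eta R/3$.

*The first step.* At $y=0$ we have $J=\{1,2,3\}$, $\hat\Psi=7$ and
$$\hat g=(3,\ 3-R^{-3},\ -12,\ 3,\ -3R)^T,\qquad \hat y^N=(9+R^3,\ -R^3,\ \tfrac72,\ 0,\ 0)^T.$$
The point $s:=\hat y^G$ satisfies
$$s_1=s_2=s_4=0,\qquad s_3=O(R^{-2}),\qquad s_5=\zeta R^{-2}(1+O(R^{-2})).$$
The first four entries of $q+As$ are therefore $\zeta(2,2,-2,-1)+O(1)$, and the fifth is positive. In particular, $\hat\Psi(s)=\frac52\zeta^2+O(R)$. Since $\hat w=R^3e_2$,
$$\hat r^T\hat V\hat w=R^3(8\zeta+O(1)),\qquad \|\hat r\|^2=O(R^2),\qquad \hat g^T(\hat y^N)_+=3R^3-15.$$
Both limiting inequalities in (6) hold for large $R$.

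*The second step.* At $y=s$ we have $J=\{3,4\}$ and
$$\hat y^N=(0,0,-\tfrac15,-\tfrac{21}5,0)^T,\qquad \hat V\hat w=(0,0,-3,4,0)^T.$$
Here $\hat g_i=O(R)$ for $i\le4$ and $\hat g_5=5\zeta R^2(1+O(1/R))$. It follows that $\hat y^G_i=O(R^{-2})$ for $i\le4$ and
$$\hat y^G_5=(1-\eta/2)\,\zeta R^{-2}(1+O(1/R)).$$
For large $R$ we obtain
$$(\hat r-\hat V\hat w)^T\hat V\hat w=-3(A\hat y^G)_3+4(A\hat y^G)_4=(2-\eta)\zeta+O(1)>0,$$
$$\hat\Psi(s)-\sigma\hat g^Ts=(\tfrac52-5\sigma)\zeta^2+O(R)>7=\hat\Psi(0).$$
These are the limiting inequalities in (7).

*Exact return.* Fix such an $R$ and take $\mu$ large. The origin is a gradient point, and its successor $\bar x$ is a Newton point. The first two entries of $d_G(0)$ are negative, so $\bar x_1=\bar x_2=0$.

Consider (16) at $\bar x$. For $i=1,2$ we have $F_i(\bar x)>0$, so $(a_i,b_i)=(1,0)$ and $y^N_i=0$. The entries $y_3^N$ and $y_4^N$ are negative. Finally,
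$$(q+A\hat y^N)_5=1+(23R^2-R)/5>0,$$
so (16) gives $y^N_5\le0$. The successor of $\bar x$ is therefore exactly the origin. Neither point is stationary, since $g_5(0)<0$, while $\bar x_5>0$ and $g_5(\bar x)>0$.

Conditions (5)–(7) and the sign conditions used to obtain the exact return are strict. They persist when $(M,\tilde q,x_0)$ is close to $(\mu A,q,0)$ with $x_0\ge0$. Every such run is at the origin after two steps. By Lemma 1 and continuity, feasible points near the other point of the cycle are mapped close to the origin. The cycle is thus absorbing. $\square$

## 5 Conclusions

Using the projected Newton slope in the line search removes the global convergence guarantee of the asymptotically Newton method. No admissible NCP function and no choice of the parameters restores it, even for strongly monotone problems with condition number close to one.

For the Fischer–Burmeister function, global and superlinear convergence hold when the Jacobian stays within $\sqrt\mu-2$ of $\mu I$, and the order $\sqrt\mu$ is optimal as $\mu\to\infty$. The leading constant is exact for descent of the projected Newton direction. For convergence we have determined it only within the factor $K_\eta$, which is below $1.71$ for the parameters of [4]. The exact constant and the range $\mu<4$ remain open.
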